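\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand\dif{\mathrm{d}}
\newcommand\e{\mathrm{e}}
\newcommand\E{\mathbb{E}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof of the Optimal Decision Formula with Herd Behaviour\\
Using the Tangent Line Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Wang and Zhao's formula for the optimal
decision of an agent who has exponential utility and is penalized for deviating
from a leading expert. After one change of variable, the inequality
$\e^y\geqslant1+y$ bounds the loss of any competing decision from below by a
square. This yields global optimality, uniqueness and the rational decision
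decomposition together, with no calculus of variations. The proof holds for all
parameter values of the model and for all adapted decisions whose average
deviation is finite and non-random, which are exactly those for which the
original objective is a real number. We also weaken the known sufficient
condition for convergence of the iteration that computes the constant in the
formula, and show by an example that some condition is needed. Finally, we show
that the formula is no longer optimal if random deviations are allowed and
penalized in expectation, provided that the two agents differ in risk aversion.
\end{abstract}

\section{Introduction}
Investors often move their portfolios towards those of prominent experts, which
is one form of herd behaviour. The classical setting for studying portfolio
decisions is the Merton problem \cite{merton}, in which a single agent maximizes
the expected utility of terminal wealth. Wang and Zhao \cite{wz} brought herd
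behaviour into this setting by subtracting a quadratic penalty, the average
deviation, for departing from the decision of a leading expert. Their main
result \cite[Theorem~1]{wz} gives the following agent's optimal decision in
terms of one scalar $\eta$, the integral constant. They then rewrite this
decision as a convex combination of the two agents' Merton decisions
\cite[Theorem~3]{wz}.

The proof in \cite{wz} treats the terminal wealth as normal, which is valid for
deterministic decisions. It computes the first and second variations of the
objective, invokes the Jacobi condition, solves the stationarity equation, and
substitutes the solution back to obtain an equation for $\eta$. Later studies
rely on the same argument. The work in \cite{mutual} on mutual influence refers
to it, the work in \cite{crowding} on consumption repeats the two variations,
and the work in \cite{mechanism} on regulation quotes the result. We are not
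aware of a different proof.

In this paper, we prove the theorem without differentiating anything. We measure
a decision by its scaled distance from the agent's own Merton decision. The cost
then becomes the exponential of one quadratic plus a second quadratic. Replacing
the exponential by its tangent line leaves a perfect square, and this finishes
the proof. The optimal decision appears already decomposed, and no substitution
back is needed. The same lines also cover every adapted decision with finite,
non-random average deviation.

The model, the formula, the decomposition and the monotone iteration function
are due to \cite{wz}, and the convexity that we use is the property that their
second variation detects. Our contribution is the shorter verification, and its
tools are standard. Reducing a non-separable objective to an auxiliary quadratic
one is in the spirit of the embedding method of Zhou and Li \cite{zhouli}.
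Factoring a stochastic exponential out of an exponential criterion is the device
of Kuroda and Nagai \cite{kn}. A square centred at the agent's own Merton
decision also occurs in \cite[Eq.~(25)]{crowding}, where it is evaluated at the
optimum after the variational argument.

Section~\ref{sec:problem} recalls the model. Section~\ref{sec:solution} proves
the main theorem and then treats the convergence of the iteration for $\eta$.
The next two sections are not needed for the proof, and mark the limits of the
statement: Section~\ref{sec:random} considers random deviations, and
Section~\ref{sec:examples} gives one convergent and one non-convergent instance
of the iteration. We conclude in Section~\ref{sec:conclusion}.

\section{Problem Formulation}
\label{sec:problem}

\subsection{The Traditional Merton Problem}
We keep the notation of \cite{wz}. Fix $T>0$ and $\mathcal{T}:=[0,T]$, and let
$W$ be a standard Brownian motion with respect to a filtration
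$\{\mathscr{F}(t)\}_{t\in\mathcal{T}}$. The market has interest rate $r$, excess
return rate $v>0$ and volatility $\sigma>0$. A \emph{decision} is a
progressively measurable process $P$ with square-integrable paths, representing
the amount held in the risky asset. The wealth satisfies
$\dif X=(rX+vP)\dif t+\sigma P\dif W$ with $X(0)=x$, so that
\begin{equation}
X(T)=x\e^{rT}+\int_0^T\e^{r(T-t)}P(t)\,[v\,\dif t+\sigma\,\dif W(t)].
\label{eq:wealth}
\end{equation}
For an agent with risk aversion coefficient $\alpha_i>0$ and utility
$\phi_i(x):=-\e^{-\alpha_ix}/\alpha_i$, the Merton decision, or \emph{rational
decision}, is
\begin{equation}
\bar P_i(t):=\frac{v}{\alpha_i\sigma^2}\e^{r(t-T)},\quad t\in\mathcal{T}.
\label{eq:rational}
\end{equation}
We use \eqref{eq:rational} only as a definition.

\subsection{Optimal Investment with Herd Behaviour}
The leading expert plays $\bar P_2$. The following agent has initial wealth
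$x_1\in\mathbb{R}$, decision $P_1$ and wealth $X_1$. Given a decay rate
$\rho\geqslant0$ and a herd coefficient $\theta>0$, the \emph{average deviation}
is
\[
D[P_1\Vert\bar P_2]:=\frac12\int_0^T\e^{\rho r(T-t)}[P_1(t)-\bar P_2(t)]^2\,\dif t,
\]
and the problem posed in \cite[Problem~2]{wz} is
\begin{equation}
\sup_{P_1\in\mathcal{U}}J[P_1],\qquad
J[P_1]:=\E\phi_1(X_1(T))-\theta D[P_1\Vert\bar P_2].
\label{eq:problem}
\end{equation}
In \cite{wz}, the set $\mathcal{U}$ is an unspecified set of integrable
processes. No expectation is applied to $D$ in \eqref{eq:problem}, so $J[P_1]$
can be a real number only if $D$ is finite and non-random. We impose nothing
beyond this.

\begin{definition}\label{def:admissible}
The set $\mathcal{U}$ of admissible decisions consists of all decisions $P_1$
for which $D[P_1\Vert\bar P_2]$ is almost surely equal to a finite constant.
\end{definition}

In particular, $\mathcal{U}$ contains all deterministic square-integrable
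decisions. A maximizer over $\mathcal{U}$ is also a maximizer over any smaller
admissible set that contains it.

\section{Solution to the Optimal Investment Problem}
\label{sec:solution}
As in \cite{wz}, let $\vartheta:=\theta/(\alpha_1\sigma^2)$ and
$\varrho:=2-\rho$. We abbreviate
\[
\kappa:=\frac v\sigma,\qquad
b:=\kappa\Bigl(\frac{\alpha_1}{\alpha_2}-1\Bigr),\qquad
w(t):=\vartheta\e^{-\varrho r(T-t)},\qquad
\eta_0:=\exp\Bigl\{-\alpha_1x_1\e^{rT}-\frac{\kappa^2T}{2}\Bigr\}.
\]
In this notation, the equation for the integral constant \cite[Eq.~(17)]{wz}
reads $\eta=f(\eta)$, where
\begin{equation}
f(\xi):=\eta_0\exp\Bigl\{\frac12\int_0^T\Bigl(\frac{bw}{\xi+w}\Bigr)^2\dif t\Bigr\},
\quad\xi>0.
\label{eq:f}
\end{equation}
Algorithm~1 of \cite{wz} computes $\eta_k:=f(\eta_{k-1})$ for $k=1,2,\dots$ and
returns the first $\eta_k$ with $|\eta_k-\eta_{k-1}|<\varepsilon$.

We use one fact from probability. If $h$ is progressively measurable and
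$\int_0^Th^2\dif t$ is bounded by a constant, then
\begin{equation}
\E\exp\Bigl\{-\int_0^Th\,\dif W-\frac12\int_0^Th^2\dif t\Bigr\}=1.
\label{eq:meanone}
\end{equation}
For deterministic $h$, this is the formula for the mean of a lognormal variable,
which \cite{wz} also uses. For random $h$, it is a special case of Novikov's
criterion \cite[Corollary~3.5.13]{ks}.

\begin{theorem}\label{the:main}
The function $f$ has exactly one fixed point $\eta>0$. Whenever Algorithm~1 of
\cite{wz} stops, its output is within $\varepsilon$ of $\eta$. Up to
$\dif t\otimes\mathbb{P}$-null sets, the unique maximizer of $J$ over the set
$\mathcal{U}$ of Definition~\ref{def:admissible} is
\begin{equation}
P_1^*(t)=\frac{\eta\bar P_1(t)+w(t)\bar P_2(t)}{\eta+w(t)}
=\frac{\eta\alpha_2\sigma^2\e^{\varrho r(T-t)}+\theta}
      {\eta\alpha_1\sigma^2\e^{\varrho r(T-t)}+\theta}
 \cdot\frac{v}{\alpha_2\sigma^2}\e^{r(t-T)},\quad t\in\mathcal{T}.
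\label{eq:optimal}
\end{equation}
\end{theorem}

\begin{proof}
First, $f$ is continuous, non-increasing and at least $\eta_0$. Hence
$f(\xi)-\xi$ is strictly decreasing, non-negative at $\eta_0$ and non-positive
at $\eta_1$, so it has exactly one zero $\eta$. As $f$ is non-increasing, $\eta$
lies between $\xi$ and $f(\xi)$ for every $\xi$, which gives the claim about the
algorithm.

Next, for $P_1\in\mathcal{U}$, put
\[
u(t):=\alpha_1\sigma\e^{r(T-t)}P_1(t)-\kappa.
\]
This affine substitution sends $\bar P_1$ to $0$ and $\bar P_2$ to $b$, and
therefore sends $P_1^*$ to $u^*:=bw/(\eta+w)$. By \eqref{eq:wealth}, we have
$\alpha_1X_1(T)=\alpha_1x_1\e^{rT}+\int_0^T(u+\kappa)(\kappa\,\dif t+\dif W)$.
Since $2\kappa(u+\kappa)=(u+\kappa)^2+\kappa^2-u^2$, the two terms of the
objective become
\begin{equation}
\e^{-\alpha_1X_1(T)}=M\eta_0\exp\Bigl\{\frac12\int_0^Tu^2\dif t\Bigr\}
\quad\text{and}\quad
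\alpha_1\theta D[P_1\Vert\bar P_2]=\frac12\int_0^Tw(u-b)^2\dif t,
\label{eq:terms}
\end{equation}
where $M>0$ is the exponential in \eqref{eq:meanone} with $h=u+\kappa$. Because
$D$ is bounded and $\min w>0$, \eqref{eq:meanone} gives $\E M=1$. Because $D$ is
non-random, it follows that
\begin{equation}
-\alpha_1J[P_1]=\E\bigl[M\,C[u]\bigr],\qquad
C[u]:=\eta_0\exp\Bigl\{\frac12\int_0^Tu^2\dif t\Bigr\}+\frac12\int_0^Tw(u-b)^2\dif t.
\label{eq:cost}
\end{equation}

Finally, the equation $\eta=f(\eta)$ says that the first term of $C[u^*]$ equals
$\eta$. Using $\e^y-1\geqslant y$ and then $bw=(\eta+w)u^*$, we obtain
\begin{align}
C[u]-C[u^*]
&=\eta\Bigl[\exp\Bigl\{\frac12\int_0^T(u^2-u^{*2})\dif t\Bigr\}-1\Bigr]
  +\frac12\int_0^Tw\bigl[(u-b)^2-(u^*-b)^2\bigr]\dif t\notag\\
&\geqslant\frac12\int_0^T(u-u^*)\bigl[(\eta+w)(u+u^*)-2bw\bigr]\dif t\notag\\
&=\frac12\int_0^T(\eta+w)(u-u^*)^2\dif t.
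\label{eq:square}
\end{align}
The decision $P_1^*$ is deterministic and continuous, so it is admissible and
$-\alpha_1J[P_1^*]=C[u^*]$. Multiplying \eqref{eq:square} by $M$ and taking
expectations gives $J[P_1]\leqslant J[P_1^*]$, with equality only if $u=u^*$
almost everywhere. The two expressions in \eqref{eq:optimal} agree because
$\alpha_1\bar P_1=\alpha_2\bar P_2$ and
$\alpha_1\sigma^2\e^{\varrho r(T-t)}w(t)=\theta$.
\end{proof}

The second expression in \eqref{eq:optimal} is the formula of
\cite[Theorem~1]{wz}. The first is the rational decision decomposition of
\cite[Theorem~3]{wz}, with investment opinion $Z_1=\eta/(\eta+w)\in(0,1)$.

Theorem~\ref{the:main} does not assert that the algorithm stops, and
Section~\ref{sec:cycle} shows that it need not. Convergence is a separate result
in \cite[Theorem~2]{wz}, proved under the condition
\begin{equation}
\frac{\vartheta^2v^2(\alpha_1-\alpha_2)^2\eta_1}{\alpha_2^2\sigma^2\eta_0^3}
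\cdot\frac{1-\e^{-2\varrho rT}}{2\varrho r}\leqslant1,
\label{eq:old}
\end{equation}
where we read the last fraction as $T$ if $\varrho r=0$. Working with $\ln\xi$
recovers that result under a weaker condition.

\begin{theorem}\label{the:convergence}
If $\eta_1<\sqrt{\e}\,\eta_0$, then $\eta_k\to\eta$. This hypothesis holds
whenever \eqref{eq:old} does.
\end{theorem}

\begin{proof}
The function $g(s):=\ln f(\e^s)$ maps $[\ln\eta_0,\infty)$ into itself and fixes
$\ln\eta$. On this interval,
\begin{equation}
|g'(s)|=\int_0^T\frac{b^2w^2\e^s}{(\e^s+w)^3}\dif t
\leqslant\int_0^T\frac{b^2w^2}{(\eta_0+w)^2}\dif t
=2\ln\frac{\eta_1}{\eta_0}=:L.
\label{eq:L}
\end{equation}
The hypothesis says that $L<1$, so
$|\ln(\eta_k/\eta)|\leqslant L^k\ln(\eta/\eta_0)\to0$. Now assume
\eqref{eq:old}, whose left-hand side is $\eta_1\eta_0^{-3}b^2\int_0^Tw^2\dif t$.
If $b=0$, then $L=0$. Otherwise $L<\eta_0^{-2}b^2\int_0^Tw^2\dif t\leqslant1$,
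since $\eta_1\geqslant\eta_0$.
\end{proof}

\section{Impact of Random Deviations on Optimal Decision}
\label{sec:random}
To admit decisions with a random average deviation, one must change the
objective in \eqref{eq:problem}. Two natural choices are to penalize the
worst-case deviation or the expected deviation. The formula survives the first
change but not the second.

\begin{theorem}\label{the:random}
Let $\mathcal{V}$ be the set of decisions for which $D=D[P_1\Vert\bar P_2]$ is
essentially bounded.
\begin{enumerate}
\item[(i)] Up to null sets, $P_1^*$ is the unique maximizer of
$\E\phi_1(X_1(T))-\theta\esssup D$ over $\mathcal{V}$.
\item[(ii)] If $\alpha_1\neq\alpha_2$, then $P_1^*$ does not maximize
$\E\phi_1(X_1(T))-\theta\,\E D$ over $\mathcal{V}$.
\end{enumerate}
\end{theorem}

\begin{proof}
In each part, the cost means $-\alpha_1$ times the objective. The identities
\eqref{eq:terms} and $\E M=1$ remain valid on $\mathcal{V}$.

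For (i), we have $\esssup D\geqslant\E[MD]$. Hence the cost is at least
$\E[M\,C[u]]$, with equality at $P_1^*$, and \eqref{eq:square} applies as before.

For (ii), put $\tau:=T/2$ and
\[
N:=\exp\Bigl\{-\int_0^\tau(u^*+\kappa)\dif W-\frac12\int_0^\tau(u^*+\kappa)^2\dif t\Bigr\}.
\]
Since $P_1^*>0$, we have $u^*+\kappa>0$, so $N$ is a non-degenerate lognormal
variable with mean $1$. The event $A:=\{N>1\}\in\mathscr{F}(\tau)$ therefore
satisfies $q:=\E[N\mathbf{1}_A]>p:=\mathbb{P}(A)$. Also,
$m:=\int_\tau^Tu^{*2}\dif t>0$ because $b\neq0$.

Let $u:=(1-\delta)u^*$ on $(\tau,T]\times A$ and $u:=u^*$ elsewhere. This
defines a decision in $\mathcal{V}$. Its whole path is known at time $\tau$, so
the independence of Brownian increments and \eqref{eq:meanone} give
$\E[M\mid\mathscr{F}(\tau)]=N$. By \eqref{eq:terms} and $w(u^*-b)=-\eta u^*$,
its cost minus the cost of $P_1^*$ is
\[
q\eta\bigl[\e^{(-\delta+\delta^2/2)m}-1\bigr]
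+p\Bigl[\delta\eta m+\frac{\delta^2}{2}\int_\tau^Twu^{*2}\dif t\Bigr]
=-\delta\eta m(q-p)+O(\delta^2),
\]
which is negative for small $\delta>0$.
\end{proof}

The event $A$ occurs when the wealth at time $\tau$ is below a threshold. Thus,
under an expected penalty, the following agent gains by moving towards the
rational decision $\bar P_1$ after poor returns.

\section{Numerical Examples}
\label{sec:examples}

\subsection{A Convergent Iteration}
The experiments in \cite{wz} use $v=0.03$, $\sigma=0.17$, $T=50$, $\alpha_1=0.2$
and $\alpha_2=0.4$. For these values, \eqref{eq:L} gives
$L\leqslant b^2T=225/578<1$. By Theorem~\ref{the:convergence}, the iteration
converges for every herd coefficient, decay rate and initial wealth. In
contrast, \eqref{eq:old} fails for large $x_1$, because $\eta_0\to0$ as
$x_1\to\infty$. The hypothesis of Theorem~\ref{the:convergence} is therefore
strictly weaker than \eqref{eq:old}.

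\subsection{A Non-Convergent Iteration}
\label{sec:cycle}
Take $v=\sigma$, $\alpha_1=2\alpha_2$, $T=16$, $\rho=2$ and $\vartheta=\e\eta_0$.
Then $b=1$ and $w\equiv\e\eta_0$, so
\[
f(\e\eta_0)=\e^2\eta_0\quad\text{and}\quad
f(\e^2\eta_0)=\eta_0\exp\{8/(1+\e)^2\}<\e\eta_0.
\]
Since $f$ is non-increasing, induction gives $\eta_k\leqslant\e\eta_0$ for even
$k$ and $\eta_k\geqslant\e^2\eta_0$ for odd $k$. The algorithm never stops if
$\varepsilon\leqslant(\e^2-\e)\eta_0$. In general, then, $\eta$ must be
understood as the fixed point of $f$, as it is in the proof in \cite{wz}. By the
first paragraph of the proof of Theorem~\ref{the:main}, bisection on
$[\eta_0,\eta_1]$ computes it for all parameter values.

\section{Conclusion}
\label{sec:conclusion}
We have derived the optimal decision formula of Wang and Zhao, together with its
uniqueness and its rational decision decomposition, from one change of variable
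and the inequality $\e^y\geqslant1+y$. The proof covers every decision for which
their objective is a real number. It extends to bounded random deviations
penalized in the worst case. Penalizing them in expectation gives a different
problem, which the formula does not solve when the risk aversion coefficients
differ.

\end{document}
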